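# Logarithmically Many Nonlinear Indicators Are Necessary and Sufficient for Estimating Correlations between Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variables are studied through noisy indicators, whose dependence on them is usually nonlinear and unknown. How many indicators are needed to estimate latent correlations as accurately as if the latent variables had been observed? We consider $p$ jointly Gaussian latent variables, each with $s$ informative indicators hidden among irrelevant ones. Every informative indicator has its own unknown monotone analytic response curve and its own unknown noise law, and it may be binary. For $n$ samples, the answer is of order $\log n$. If $s\ge C\log n$, a polynomial-time estimator attains the optimal entrywise rate $\sqrt{(\log p)/n}$, up to sign flips. If $s/\log n\to\infty$, the estimator can be made asymptotically equivalent to the sample correlation of the unobserved variables. If $s/\log n\to0$, no estimator attains any polynomial rate, even with known Gaussian noise and links arbitrarily close to linear. As an application, we obtain matching bounds on the number of indicators needed to recover the latent conditional independence graph.

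## 1 INTRODUCTION

Questions in psychology and neuroscience often concern the dependence between quantities that cannot be measured, such as two abilities or two cognitive processes. Each quantity is instead reflected in a block of indicators, such as test items or voxels. Long, Song and Honorio (2026) gave high-dimensional guarantees for the latent covariance and precision matrices when the indicators are linear in the latent variables. They also proved that an exact variance identity forces linearity. They closed by asking which assumptions allow nonlinearity together with provable guarantees.

The difficulty is attenuation. Replacing a latent variable by the average of $s$ indicators biases correlations by order $1/s$. Such plug-in methods need $s\gg\sqrt n$ for valid inference, a condition familiar from factor analysis (Bai and Ng, 2006). In a linear model the bias can be removed exactly (Spearman, 1904). With unknown response curves, the bias depends on $s$ unknown functions of a variable that is never seen.

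Earlier work treats parts of this problem. Gaussian copula methods attain the parametric rate when each observation is a noiseless monotone function of its latent variable (Liu et al., 2012; Fan et al., 2017). For noisy indicators with unknown curves, consistency and identifiability are known as $s\to\infty$ (Douglas, 1997, 2001; He, 2023), and Feng (2023) gives nonparametric rates for the factor structure. A fixed number of proxies gives identification and influence functions under completeness-type conditions (Hu and Schennach, 2008; Guo et al., 2026). Finitely many binary indicators of a continuous variable cannot be complete.

Closest to our work are results with rapidly vanishing bias when the form of the measurement law is known. Building on Dhaene and Weidner (2023), Beyhum et al. (2026) obtain exponentially small bias in panel models with a parametric likelihood. Cui and Xu (2026) obtain superpolynomial identification bounds when all items apply a common analytic link to a linear index. We know of no earlier root-$n$ guarantee for latent correlations with nonparametric item curves and a subpolynomial number of binary items.

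**Contributions.** First, we give a polynomial-time estimator that reaches entrywise accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ informative indicators per latent variable. It uses $O(\varepsilon^{-2}\log p+\log Q)$ samples, where $Q$ is the total number of indicators (Theorem 2). Second, when $s/\log n\to\infty$, the unknown curves and the noise cost nothing to first order (Theorem 3). Third, the logarithm is necessary: below it, no sample size polynomial in $1/\varepsilon$ suffices (Theorem 1). The same construction shows that analyticity cannot be replaced by any finite order of smoothness. Fourth, both bounds carry over to graph recovery (Corollary 1).

## 2 NOTATION

We write $\Phi$ for the standard normal distribution function, $\xi$ for an independent standard normal variable, and $\widehat{\mathbb E}$ for a sample average. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. For a polynomial, $\|\cdot\|_1$ is the sum of its absolute coefficients. The Chebyshev polynomials of the first and second kind are $T_k$ and $U_k$. For a set $B$ of indicators, $\bar x_B$ is their average and $f_B$ is the average of their response curves.

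The accuracy parameter is $\varepsilon$, and we put
$$\Lambda=\log(1/\varepsilon),\qquad \Delta=\varepsilon^{0.6}.$$
In the upper bounds, $C$ and $c$ denote positive constants that depend only on the parameter $L$ and the levels introduced below. The lemmas assume that $\varepsilon$ is smaller than such a constant.

## 3 MAIN RESULTS

We describe the model and its fundamental limit, then two population facts, the estimator and its guarantees. Proofs are in the appendices.

### 3.1 Generative Model

**Definition 1.** Let $L\ge1$. A function $f:\mathbb R\to[0,1]$ is *$L$-regular at level $t$* if it is monotone, $|f'(t)|\ge1/L$, and its restriction to $(t-1/L,t+1/L)$ extends holomorphically to the disc $|w-t|<1/L$ with modulus at most $L$.

**Definition 2.** The latent vector is $\mathbf z\sim N(\mathbf 0,\mathbf\Sigma)$, where $\mathbf\Sigma$ is a $p\times p$ correlation matrix and $p\ge2$. We observe $n$ independent copies of the indicators $x_{ia}\in[0,1]$, for $i\le p$ and $a\le q_i$. Given $\mathbf z$, the indicators are independent, and the law of $x_{ia}$ depends only on $z_i$. Each *response curve*
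$$f_{ia}(t)=\mathbb E[x_{ia}\mid z_i=t]$$
is either constant or $L$-regular at level $0$. Each block $i$ has at least $s$ non-constant curves. We put $Q=\sum_iq_i$. The constant $L$ is known. The curves, the informative sets and the conditional laws are unknown.

Unknown curves absorb the scale of $z_i$, so the correlation matrix is the natural target. The following examples are regular at every level, uniformly when their parameters are bounded and nondegenerate.

* Binary items with logistic or probit curves, with or without guessing.
* Additive models $g(z_i)+\epsilon$, with $g$ analytic, $g'\ne0$ and independent noise of any law, after applying $\Phi$ to the data. This includes linear links.
* A linear Gaussian indicator $y=cz_i+\xi$, followed by any channel whose mean $\psi(y)\in[0,1]$ is monotone and non-constant. The channel needs no smoothness, because $f(w)=\int\psi(y)\Phi'(y-cw)\,dy$ is entire.

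As in Long et al. (2026), $\mathbf\Sigma$ can only be determined up to $\mathbf{F\Sigma F}$, where the *sign-flip matrix* $\mathbf F$ is diagonal with entries $\pm1$. We first show that the number of indicators has to grow.

**Theorem 1.** *For every $\kappa\ge1$ there is $c>0$ such that the following holds for all small $\varepsilon$. If $s\le c\log(1/\varepsilon)$ and $n\le\varepsilon^{-\kappa}$, there are two models with $p=3$, $q_i=s$ and*
$$x_{ia}=\Phi(g_i(z_i)+\xi_{ia}),\qquad \xi_{ia}\ \text{i.i.d. } N(0,1),$$
*with these properties.*

1. *The links are entire. On the strip $|\operatorname{Im}w|\le1$, they satisfy $|g_i'(w)-1|\le\varepsilon^{1/5}$ and $|g_i(w)-w|\le\varepsilon^{1/5}(1+|w|)$.*
2. *The two values of $|\Sigma_{12}|$ differ by at least $3\varepsilon$. The entry $(\mathbf\Sigma^{-1})_{23}$ is zero in one model and has modulus at least $3\varepsilon$ in the other.*
3. *The two laws of the $n$ samples are within total variation distance $1/10$.*

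The response curves here are $\Phi(g_i/\sqrt2)$. They are regular at every level, with constants independent of $\varepsilon$. Taking $\varepsilon=n^{-1/\kappa}$ shows that if $s=o(\log n)$, the minimax error decays more slowly than every power of $n$.

### 3.2 Population Properties

Fix a block and a level, and translate the level to $0$. The latent variable $z$ then has a known normal law, with distribution function $\Gamma$. Assume for now that the curves are increasing, which Step 1 below will arrange.

By Cauchy's estimates, the curves belong to the convex class
$$\mathcal C=\Big\{\sum_{k\ge0}b_kw^k:\ b_k\in\mathbb R,\ |b_k|\le L^{k+1},\ b_1\ge1/L\Big\}.$$
Let $R=1/(20L^4)$. For $g\in\mathcal C$ and $|w|\le R$, we have $|g'(w)-b_1|\le4L^3|w|\le b_1/5$. Hence, for distinct $w,t$ in this disc,
$$\frac1{2L}\le\Big|\frac{g(w)-g(t)}{w-t}\Big|\le2L^2,\qquad \frac12\le\Big|\frac{g(w)-g(t)}{g'(t)(w-t)}\Big|\le2.\tag{1}$$
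Monotonicity then gives, for real $|t|\le R/2$ and all real $z$,
$$\operatorname{sign}(z-t)\,(f_B(z)-f_B(t))\ge\frac{\min(|z-t|,R/2)}{2L}.\tag{2}$$

A product of distinct indicators is conditionally unbiased for the product of their curves. For identical curves this is the usual moment method for binomial mixtures (see Tian et al., 2017). For different curves we use the following form of Newton's interpolation series. Write $\|G\|_r$ for the maximum of $|G|$ on $|w-t|\le r$.

**Lemma 1.** *Let $G,m_1,\dots,m_J$ be holomorphic on $|w-t|\le r$, with $\frac12|w-t|\le|m_l(w)|\le2|w-t|$. There are coefficients $c_k$, not depending on $r$, such that on this disc*
$$|c_k|\le(4/r)^k\|G\|_r,\qquad\Big|G(w)-\sum_{k<J}c_k\prod_{l\le k}m_l(w)\Big|\le\Big(\frac{8|w-t|}r\Big)^J\|G\|_r.$$
*If $G$ vanishes to order $j$ at $t$, then $c_k=0$ for $k<j$.*

The next lemma recovers an analytic distribution function from $O(\Lambda)$ moments. It uses a Gaussian-windowed sinc kernel, a standard device in spectral approximation (see Tadmor, 2007). Fix the constants
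$$\alpha_0=\frac R{16L},\qquad\alpha=\frac{\alpha_0}{64L^3},\qquad r_1=\frac\alpha{2L^2}.$$
For $|v|\le1$, define
$$\mathcal K(x)=\frac{\sin(2\Lambda x/\alpha)}{\pi x}e^{-\Lambda x^2/\alpha^2},\qquad G_v(u)=\int_{-\infty}^{v-u}\mathcal K(x)\,dx=\sum_{k\ge0}g_{vk}T_k(u).$$

**Lemma 2.**

1. *Suppose that $|F|\le C$ on $\mathbb R$, and that $F$ extends holomorphically from $(v-2\alpha,v+2\alpha)$ to the disc $|x-v|<2\alpha$ with modulus at most $C$. Then $\int\mathcal K(x)F(v-x)\,dx=F(v)+O(\varepsilon)$.*
2. *For real $u$ we have $|G_v(u)|\le C\Lambda$. If also $|u-v|\ge\alpha$, then $G_v(u)=1[u\le v]+O(\varepsilon)$.*
3. *We have $|g_{vk}|\le C\Lambda$. For some $N\le C\Lambda$ independent of $v$, we have $|G_v-\sum_{k\le N}g_{vk}T_k|\le\varepsilon$ on $[-1,1]$.*

### 3.3 Empirical Estimator

Split the sample into four folds. Let $K$ be the power of two in $[256\Lambda,512\Lambda)$, and let $\tau=r_1/\sqrt K$. The constants $c_0,\ell,\nu$ and the integer $J\le0.01\Lambda$ are fixed in Appendix B. If a program below is infeasible, the output is arbitrary.

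**Step 1: screening (fold 1).** Keep an indicator if its sample covariance with another indicator in its block exceeds $c_0/2$ in modulus. Replace $x_a$ by $1-x_a$ if its sample covariance with the first kept indicator is negative. From the kept indicators, in index order, form disjoint groups:

* $A_0,A_3$ of size $\lceil C\Lambda\rceil$;
* $A_1,A_2$ of size $J$;
* $B_0,B_1,B_2,B_3$ of size $\nu K$.

Steps 2 and 3 are carried out for each block and each level, with the level translated to $0$.

**Step 2: calibration (fold 2).** We use the $A$-groups to learn the curves of the $B$-groups. Put $y=\bar x_{A_0}/2$ and $u(z)=\mathbb E[y\mid z]$. Let $\hat\mu_0$ and $\hat\mu_3$ be the empirical $\Gamma(0)$-quantiles of $y$ and $\bar x_{A_3}$.

Cover $[0,1]$ by disjoint cells $I=[e_I,e_I+\ell)$, and put $W_I=1[\bar x_{A_3}\in I]$. Call $I$ *low* if $e_I<\hat\mu_3-\alpha_0$, *high* if $e_I>\hat\mu_3+\alpha_0$, and *central* otherwise.

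For each central cell, we seek multilinear polynomials $\phi_{I,0}=1,\phi_{I,1},\dots,\phi_{I,N}$ in the indicators of $A_1$ that imitate $T_k(u(z))$. They play the role of bridge functions (Miao et al., 2018). Their defects in the Chebyshev recursion are
$$d_0=\phi_{I,1}-y,\qquad d_k=\phi_{I,k+1}-2y\phi_{I,k}+\phi_{I,k-1}\quad(1\le k<N).$$
Choose any solution of the linear program
$$\|\phi_{I,k}\|_1\le\varepsilon^{-0.02},\qquad|\widehat{\mathbb E}[W_I\,d_k\,\psi]|\le\varepsilon^{0.97},\tag{3}$$
imposed for all $k$ and all $2^J$ multilinear monomials $\psi$ in the indicators of $A_2$.

Let $Y$ be either $1$ or an indicator in a $B$-group. Let $v$ range over a grid of mesh at most $\varepsilon$ running from $v_0=\hat\mu_0-\alpha$ to $\hat\mu_0+\alpha$. We estimate $F_Y(v)=\mathbb E[Y\,1[u(z)\le v]]$ by
$$\hat F_Y(v)=\sum_{I\text{ low}}\widehat{\mathbb E}[W_IY]+\sum_{I\text{ central}}\sum_{k\le N}g_{vk}\,\widehat{\mathbb E}[W_I\phi_{I,k}Y].$$
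Put $\hat z_v=\Gamma^{-1}(\hat F_1(v))$. For each $a$ in a $B$-group, a second linear program selects a polynomial $\hat f_a\in\mathcal C$ of degree at most $\lceil\Lambda\rceil$ such that
$$\Big|\int_{\hat z_{v_0}}^{\hat z_v}\hat f_a\,d\Gamma-\hat F_{x_a}(v)+\hat F_{x_a}(v_0)\Big|\le\varepsilon^{0.85}\quad\text{for all grid points }v.\tag{4}$$

**Step 3: surrogates.** Call an entire function $G$, real on $\mathbb R$, *step-like* if
$$|G(0)|\le C,\qquad|G'(x+\mathrm iy)|\le\frac C\tau\exp\Big(\frac{2y^2-x^2}{8\tau^2}\Big)\quad(x,y\in\mathbb R).\tag{5}$$
For a new observation, we build a surrogate $\Psi[G]$ for the unobserved value $G(z)$.

Let $t\in[-r_1/2,r_1/2]$ solve $\hat f_{B_3}(t)=\bar x_{B_3}$. If $\bar x_{B_3}$ lies above or below the attainable range, put $t=+\infty$ or $t=-\infty$ respectively, and set $\Psi[G]=G(t)$.

Otherwise, let $B$ be $B_1$ or $B_2$. For each power of two $j\le K$, fix a partition of $B$ into equal parts $B^{j,1},\dots,B^{j,j}$. For $0\le k<K$, let $j$ be the least power of two exceeding $k$, and put
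$$N_k(w)=\prod_{l=1}^k\frac{\hat f_{B^{j,l}}(w)-\hat f_{B^{j,l}}(t)}{\hat f'_{B^{j,l}}(t)},\qquad M_k=\prod_{l=1}^k\frac{\bar x_{B^{j,l}}-\hat f_{B^{j,l}}(t)}{\hat f'_{B^{j,l}}(t)}.$$
The Taylor series of $N_k$ starts with $(w-t)^k$. So every holomorphic $H$ has unique coefficients $c_k(H)$ for which $H-\sum_{k<K}c_k(H)N_k$ vanishes to order $K$ at $t$. Define the random linear functional
$$\mathcal B[H]=\sum_{k<K}c_k(H)M_k.$$
This gives functionals $\mathcal B_1$ and $\mathcal B_2$, and both map $1$ to $1$. We apply them to the two nodes of a secant line:
$$D(w_1,w_2)=\frac{G(w_2)-G(w_1)}{\hat f_{B_0}(w_2)-\hat f_{B_0}(w_1)},\qquad S_b(w_1,w_2)=G(w_1)+D(w_1,w_2)\big(b-\hat f_{B_0}(w_1)\big),$$
$$\Psi[G]=(\mathcal B_1\otimes\mathcal B_2)\big[S_{\bar x_{B_0}}\big].\tag{6}$$
A secant is exact when either node is correct. As a result, the calibration errors of $B_1$ and $B_2$ enter only at second order.

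**Step 4: correlations (folds 3 and 4).** Return to the original coordinates. Choose finitely many levels $t_l$ and weights $\beta_l>0$. Define
$$X_l(w)=\beta_l\Big(2\Phi\Big(\frac{w-t_l}{2\tau}\Big)-1\Big),\qquad X=\sum_lX_l,$$
$$X^\rho(w)=\mathbb EX\big(\rho w+\sqrt{1-\rho^2}\,\xi\big),\qquad V_l^\rho(w)=\int_0^wX_l'(x)X^\rho(x)\,dx.$$
The function $\vartheta(\rho)=\mathbb E[X(\xi)X^\rho(\xi)]$ is known. It is strictly increasing, because its derivative is $\mathbb E[X'(z_i)X'(z_j)]>0$ for a pair with correlation $\rho$. We extend $\vartheta^{-1}$ by first projecting onto $\vartheta([-1,1])$.

Let $\Psi_{il}$ be the surrogate for block $i$ at level $t_l$, and put $\hat X_i=\sum_l\Psi_{il}[X_l]$. For $i\ne j$, apply $\vartheta^{-1}$ to a median-of-means estimate of $\mathbb E[\hat X_i\hat X_j]$ on fold 3, and call the result $\tilde\rho$. Then form
$$\Xi_{ij}=\hat X_i\hat X_j-\sum_l\Big(\Psi_{il}[V_l^{\tilde\rho}]+\Psi_{jl}[V_l^{\tilde\rho}]-2\,\mathbb EV_l^{\tilde\rho}(\xi)\Big).\tag{7}$$
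Finally, $\hat\Sigma_{ij}$ is $\vartheta^{-1}$ of a median-of-means estimate of $\mathbb E\,\Xi_{ij}$ on fold 4, and $\hat\Sigma_{ii}=1$.

The correction in (7) is a Neyman orthogonalization (Chernozhukov et al., 2018). It has the form familiar from rank statistics in the normal copula model (Klaassen and Wellner, 1997).

Screening takes $O(n\sum_iq_i^2)$ operations. The other steps take $p^2\operatorname{poly}(n,1/\varepsilon)$ operations, counting one-dimensional integration and root finding as elementary.

### 3.4 Provable Guarantees

Let $0<\delta\le1/2$, and assume that the non-constant curves are $L$-regular at the levels $\pm t_l$. Each lemma is conditional on the success of the preceding ones.

**Lemma 3.** *If fold 1 has at least $C\log(Q/\delta)$ samples, then with probability at least $1-\delta/4$, Step 1 keeps exactly the informative indicators. Their curves are then increasing in $F_{ii}z_i$, for a non-random sign-flip matrix $\mathbf F$.*

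In the next three lemmas we replace $\mathbf z$ by $\mathbf{Fz}$.

**Lemma 4.** *If fold 2 has at least $\varepsilon^{-2}\log(p/\delta)$ samples, then with probability at least $1-\delta/4$, all programs (3) and (4) are feasible. Moreover, $|\hat f_a-f_a|\le\Delta$ on $[-r_1,r_1]$ for every block, every level and every $a$ in a $B$-group.*

The error $\Delta$ is much larger than $\varepsilon$. The next lemma shows that its only first-order effect is a displacement of the latent scale, and that this displacement is the same for every $G$.

**Lemma 5.** *For each block and level there is a function $h$, with $|h|\le2L\Delta$, such that the following hold uniformly over step-like $G$.*

1. *$\mathbb E[\Psi[G]^2\mid z]\le C$ for all $z$.*
2. *$|\mathbb E[\Psi[G]\mid z]-G(z)-G'(z)h(z)|\le C\varepsilon^{1.1}$ for all $z$.*
3. *$\mathbb E(\Psi[G]-G(z))^2\to0$ as $\varepsilon\to0$, uniformly over the model.*

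The correction in (7) cancels this displacement.

**Lemma 6.** *Let $\rho=\mathbb E[z_iz_j]$ with $i\neq j$. Both $\hat X_i\hat X_j$ and $\Xi_{ij}$ have second moment at most $C$, and $\mathbb E[\hat X_i\hat X_j]=\vartheta(\rho)+O(\Delta)$. If $|\tilde\rho-\rho|\le C\Delta$, then $\mathbb E\,\Xi_{ij}=\vartheta(\rho)+O(\varepsilon^{1.1})$.*

These lemmas give the two main guarantees.

**Theorem 2.** *Under Definition 2, let $0<\varepsilon,\delta\le1/2$, and suppose that*
$$s\ge C\log\frac1\varepsilon,\qquad n\ge C\Big(\frac{\log(p/\delta)}{\varepsilon^2}+\log\frac Q\delta\Big).$$
*Run the estimator with equal folds, the single level $0$, weight $1$ and accuracy parameter $c\varepsilon$. Then, with probability at least $1-\delta$,*
$$\|\mathbf F\hat{\mathbf\Sigma}\mathbf F-\mathbf\Sigma\|_\infty\le\varepsilon.$$

Equivalently, once $s\ge C$ and $n\ge C\log(Q/\delta)$, the attainable error is
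$$O\Big(\sqrt{\log(p/\delta)/n}+e^{-cs}\Big).$$
The first term is the usual minimax rate when $\mathbf z$ itself is observed.

**Theorem 3.** *Fix $p$, a number $\bar\rho<1$ and a known function $L(\cdot)$. Suppose that every non-constant curve is $L(t)$-regular at every level $t$, that $|\Sigma_{ij}|\le\bar\rho$ for $i\ne j$, and that $\log Q\le\sqrt n$. Let $r_{ij}$ be the Pearson sample correlation of the $n$ unobserved pairs $(z_i,z_j)$.*

*If $s/\log n\to\infty$, the estimator can be tuned, with an ordinary mean on fold 4, so that*
$$\sqrt n\,\big((\mathbf F\hat{\mathbf\Sigma}\mathbf F)_{ij}-r_{ij}\big)\to0$$
*in probability, uniformly over these models. In particular, for fixed $\mathbf\Sigma$,*
$$\sqrt n\,\big((\mathbf F\hat{\mathbf\Sigma}\mathbf F)_{ij}-\Sigma_{ij}\big)\Rightarrow N\big(0,(1-\Sigma_{ij}^2)^2\big).$$

This variance is the efficiency bound for fully observed Gaussian data. The models of Theorem 1 also satisfy the assumptions of Theorem 3 on the curves and on $\mathbf\Sigma$. Thus a single class of models admits full efficiency when $s\gg\log n$ and no polynomial rate when $s\ll\log n$.

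## 4 APPLICATION: LATENT-VARIABLE PRECISION MATRIX ESTIMATION

Suppose that $\mathbf\Omega=\mathbf\Sigma^{-1}$ exists. Its support is the conditional independence graph of $\mathbf z$. Let $M$ bound the $\ell_1$ norms of its columns, and let its nonzero entries have modulus at least $\theta$. Following Cai et al. (2011), let column $j$ of $\hat{\mathbf\Omega}$ minimize $\|\boldsymbol\omega\|_1$ subject to $\|\hat{\mathbf\Sigma}\boldsymbol\omega-\mathbf e_j\|_\infty\le M\varepsilon$.

**Corollary 1.** *On the event of Theorem 2, $\|\mathbf F\hat{\mathbf\Omega}\mathbf F-\mathbf\Omega\|_\infty\le2M^2\varepsilon$. With $\varepsilon=\theta/(5M^2)$, thresholding at $\theta/2$ therefore recovers the graph with probability at least $1-\delta$, provided that*
$$s\ge C\log(5M^2/\theta),\qquad n\ge C\big(M^4\theta^{-2}\log(p/\delta)+\log(Q/\delta)\big).$$
*Conversely, even for $p=3$ and bounded $M$, order $\log(1/\theta)$ indicators are necessary for graph recovery from a number of samples polynomial in $1/\theta$.*

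*Proof.* We may take $\mathbf F=\mathbf I$. The true column $\boldsymbol\omega$ is feasible, so $\|\hat{\boldsymbol\omega}\|_1\le M$. Hence $\|\mathbf\Sigma\hat{\boldsymbol\omega}-\mathbf e_j\|_\infty\le2M\varepsilon$, and multiplying by $\mathbf\Omega$ gives the bound. The converse follows from Theorem 1 with $3\varepsilon=\theta$. □

## 5 CONCLUDING REMARKS

For Gaussian latent variables, these results answer the question of Long et al. (2026) about nonlinearity. Monotone analytic curves and logarithmically many indicators give the guarantees of fully observed data. The logarithm cannot be reduced, and finite smoothness cannot replace analyticity.

Our assumptions are stronger than theirs in two respects. We take the latent variables to be Gaussian and the indicators to be conditionally independent, and we require each informative indicator to carry a constant amount of signal. The constants in the estimator are large, and we report no experiments. A practical implementation and the exact rate for $s\ll\log n$ remain open.

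# Supplementary Material

## A Necessity of Logarithmically Many Indicators

We prove Theorem 1. The idea is that a small, rapid oscillation in a link can imitate Gaussian noise, and noise attenuates correlations. Moment matching is a standard tool for lower bounds (Lepski et al., 1999), and we apply it to the values of the oscillation. Constants in this appendix depend on $\kappa$.

**The oscillation.** Let $k=\lceil6\kappa\rceil$. We claim that there is a real trigonometric polynomial $H$ whose first $k$ moments, under the uniform law on the circle, are those of $N(0,1)$.

Take a step function $H_0$ whose law is the $(k+1)$-point Gauss–Hermite rule. It has the required moments, and $1,H_0,\dots,H_0^{k-1}$ are linearly independent. By density, there are real trigonometric polynomials $\psi_1,\dots,\psi_k$ for which the matrix $(\int H_0^{j-1}\psi_l)_{j,l\le k}$ is invertible. Thus the polynomial map
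$$b\mapsto\Big(\int\big(H_0+\textstyle\sum_lb_l\psi_l\big)^j\Big)_{j\le k}$$
has an invertible derivative at $0$.

Replacing $H_0$ by its Fejér means changes the coefficients of this map by amounts tending to zero. By the inverse function theorem, the Gaussian moment vector lies in the image of the perturbed map for a sufficiently high Fejér mean. This gives $H$. Let $d$ be its degree.

**The models.** Put
$$\eta^2=12\varepsilon,\qquad a=\sqrt{1-\eta^2},\qquad\omega^2=96\kappa s\Lambda.$$
In model 1, take $\Sigma_{12}=\Sigma_{13}=1/2$, $\Sigma_{23}=1/4$ and
$$g_1(w)=aw+\eta H(\omega w),$$
with $g_2,g_3$ the identity. In model 0, all links are the identity, $\Sigma_{12}=\Sigma_{13}=a/2$ and $\Sigma_{23}=1/4$. The latent vector of model 0 is distributed as $(az_1+\eta\xi,z_2,z_3)$, with $\mathbf z$ from model 1.

The values of $\Sigma_{12}$ differ by $(1-a)/2\ge3\varepsilon$. Also $|\Omega_{23}|=|\Sigma_{23}-\Sigma_{12}\Sigma_{13}|/\det\mathbf\Sigma$, which is zero in model 1 and at least $\eta^2/4=3\varepsilon$ in model 0. This proves property 2.

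Choose $c$ with $d\sqrt{96\kappa c}\le1/4$, so that $e^{d\omega}\le\varepsilon^{-1/4}$. On the strip, $\eta H(\omega w)$ and its derivative are then $O(\Lambda\varepsilon^{1/4})$. This proves property 1.

**Indistinguishability.** In both models, one observation is obtained by the same random mapping from the triple
$$\big(g_1(z_1)+\xi/\sqrt s,\ z_2,\ z_3\big).$$
Indeed, the deviations of $s$ Gaussian errors from their mean are independent of that mean. It therefore suffices to compare the two laws of this triple.

Let $\varphi$ be the characteristic function of $\mathbf z$ in model 1. The smallest eigenvalue of $\mathbf\Sigma$ exceeds $1/4$, so $\varphi(\mathbf v)\le e^{-|\mathbf v|^2/8}$. Expand $e^{\mathrm ix\eta H(\theta)}=\sum_m\gamma_m(x)e^{\mathrm im\theta}$, where $|\gamma_m|\le1$. The two characteristic functions of the triple differ, at $(x,\mathbf y)\in\mathbb R\times\mathbb R^2$, by
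$$e^{-x^2/(2s)}\Big[\big(\gamma_0(x)-e^{-\eta^2x^2/2}\big)\varphi(ax,\mathbf y)+\sum_{m\ne0}\gamma_m(x)\varphi(ax+m\omega,\mathbf y)\Big].$$
Moment matching gives $|\gamma_0(x)-e^{-\eta^2x^2/2}|\le C|\eta x|^{k+1}$. So the first term has $L^1$ norm at most $C\varepsilon^{3\kappa}$. For the other terms,
$$\frac{x^2}{2s}+\frac{(ax+m\omega)^2}{16}\ge\frac{m^2\omega^2}{32s}=3\kappa m^2\Lambda.$$
The remaining factor $e^{-(ax+m\omega)^2/16-|\mathbf y|^2/8}$ has bounded integral, so these terms also total at most $C\varepsilon^{3\kappa}$.

By Fourier inversion, the two densities differ uniformly by at most $C\varepsilon^{3\kappa}$. Both laws have bounded second moments. Their total variation distance is therefore at most $C(\varepsilon^{3\kappa}T^3+T^{-2})$ for every $T>0$. Taking $T=\varepsilon^{-3\kappa/5}$ gives $C\varepsilon^{6\kappa/5}$. For $n\le\varepsilon^{-\kappa}$ samples, the distance is at most $C\varepsilon^{\kappa/5}$, which proves property 3. □

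**Finite smoothness.** Only property 1 used the bound on $s$. Let $\beta\ge1$ be an integer, and let $s\le\varepsilon^{-b}$ with $b<1/\beta$. Then $\eta\omega^\beta\to0$, so the first $\beta$ derivatives of $g_1(w)-w$ tend to zero uniformly on $\mathbb R$. If the links are only assumed to have $\beta$ bounded derivatives, polynomial sample size therefore requires $s\ge\varepsilon^{-1/\beta+o(1)}$.

## B Proofs

### B.1 Proof of Lemma 1

Put $G_0=G$, $c_k=G_k(t)$ and $G_{k+1}=(G_k-c_k)/m_{k+1}$. The only zero of $m_{k+1}$ is a simple zero at $t$, so $G_{k+1}$ is holomorphic. The maximum principle gives $\|G_{k+1}\|_r\le(4/r)\|G_k\|_r$. The remainder after $J$ terms is $m_1\cdots m_JG_J$. All claims follow. □

### B.2 Proof of Lemma 2

We have $\int_{|x|\ge\alpha}|\mathcal K|\le C\varepsilon$. To treat $[-\alpha,\alpha]$, deform this segment to the other three sides of the rectangle of depth $\alpha$ below it. Split the sine into two exponentials. Move the term containing $e^{2\mathrm i\Lambda x/\alpha}$ to the corresponding upper path, which picks up the residue $F(v)$.

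On each path, write $x=\alpha(x_1\pm\mathrm ix_2)$ with $0\le x_2\le1$. The exponential factors have modulus
$$e^{\Lambda(x_2^2-2x_2-x_1^2)}\le\varepsilon,$$
because $|x_1|=1$ or $x_2=1$. Also $\alpha\le|x|<2\alpha$ on the paths. This proves claim 1.

Claim 2 follows from $\int|\mathcal K|\le C\Lambda$, the tail bound, and claim 1 with $F=1$.

The bound on $g_{vk}$ follows from claim 2. The function $G_v$ is entire and is bounded by $\varepsilon^{-C}$ on $|u|\le2$. Bernstein's estimate for Chebyshev coefficients gives $|g_{vk}|\le2\varepsilon^{-C}2^{-k}$, which proves claim 3. □

### B.3 Proof of Lemma 3

For distinct indicators in one block, and an independent copy $z'$ of $z$,
$$\operatorname{Cov}(x_a,x_b)=\tfrac12\mathbb E\big[(f_a(z)-f_a(z'))(f_b(z)-f_b(z'))\big].$$
This vanishes if either curve is constant. Otherwise, the integrand has a constant sign, which is the product of the directions of the two curves. By (1), its modulus is at least $(z-z')^2/(4L^2)$ when $|z|,|z'|\le R$. So the covariance has modulus at least some constant $c_0>0$.

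By Hoeffding's inequality and a union bound, all sample covariances are accurate to $c_0/3$ with the stated probability. Take $F_{ii}$ to be the direction of the first informative curve in block $i$. □

### B.4 Proof of Lemma 4

**Choice of constants.** The degree $N\le C\Lambda$ is fixed by Lemma 2. Take a real $t$ with $|t|\le R/4$, so that $u(t)\in[0,1/2]$. For $|w-t|\le r$ with $r$ small, we can write $u(w)=\cos\theta$ with $|\operatorname{Im}\theta|\le Cr$ and $|\sin\theta|\ge1/2$. Then $T_k(u(w))$ and $U_k(u(w))$ are $O(e^{CNr})$ for $k\le N$. Fix a constant $r\le R/2$ so small that
$$\|T_k(u)\|_r\le\varepsilon^{-0.01},\qquad\|U_k(u)f_Y\|_r\le\varepsilon^{-0.01}\qquad(k\le N),\tag{8}$$
where $f_Y(z)=\mathbb E[Y\mid z]$.

Next put $J=\lfloor0.01\Lambda/\log(16L/r)\rfloor$. Fix a constant $\ell\le\alpha_0/8$ so small that $(32L\ell/r)^J\le\varepsilon^2$. Finally, take $|A_0|=|A_3|=\lceil C\Lambda\rceil$ so large that
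$$\mathcal G=\{|\bar x_{A_3}-f_{A_3}(z)|\le\ell\}$$
has probability at least $1-\varepsilon^2$ given any $z$.

Apply Lemma 1 with $m_l=(f_l-f_l(t))/f_l'(t)$, where $l$ runs over $A_1$ or over $A_2$. Replace each $m_l$ by $(x_l-f_l(t))/f_l'(t)$, whose coefficient norm is at most $4L$. For each function $G$ in (8), this gives a multilinear polynomial $\phi$ in the chosen group such that
$$\|\phi\|_1\le(16L/r)^J\varepsilon^{-0.01}\le\varepsilon^{-0.02},\qquad|\mathbb E[\phi\mid z]-G(z)|\le\varepsilon\quad\text{for }|z-t|\le4L\ell.\tag{9}$$

**The sampling event.** Every sample average in Step 2 is a linear combination of averages from a fixed list of at most $1/\varepsilon$ products with values in $[0,1]$. By Hoeffding's inequality, all of these are accurate to $C\varepsilon\sqrt\Lambda$, in all blocks, with probability at least $1-\delta/8$.

Also, for small $\varepsilon$, (1) and Hoeffding's inequality give
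$$\mathbb P\big(y\le u(0)+\alpha/2\big)\ge\Gamma(0)+c,\qquad\mathbb P\big(y\le u(0)-\alpha/2\big)\le\Gamma(0)-c.$$
The same holds for $\bar x_{A_3}$. So, with probability at least $1-\delta/8$, the quantiles $\hat\mu_0$ and $\hat\mu_3$ are within $\alpha/2$ of $u(0)$ and $f_{A_3}(0)$ in all blocks. We work on these two events. Expectations below refer to a new observation.

**The cells.** For a central cell, $|e_I-f_{A_3}(0)|\le5\alpha_0/4$. Hence $e_I=f_{A_3}(t_I)$ for some $|t_I|\le R/4$. On $\mathcal G\cap\{W_I=1\}$, inequality (2) gives $|z-t_I|\le4L\ell$, so (9) applies with $t=t_I$.

For a low cell, the same event gives $f_{A_3}(z)\le f_{A_3}(0)-\alpha_0/2$. By (1) and (2), this implies $z\le-\alpha_0/(4L^2)$ and then $u(z)\le u(0)-4\alpha$. Likewise, $u(z)\ge u(0)+4\alpha$ for a high cell.

**Program (3).** Take $\phi_{I,k}$ from (9) with $G=T_k(u)$. The Chebyshev recursion gives $|\mathbb E[W_Id_k\psi]|\le C\varepsilon$. The sampling error is at most $C\varepsilon^{0.98}\sqrt\Lambda$, so (3) is feasible.

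Now take any feasible solution. It satisfies $|\mathbb E[W_Id_k\psi]|\le2\varepsilon^{0.97}$ for every monomial $\psi$. Write $\bar\phi_{I,k}$ and $\bar d_k$ for conditional means given $z$. Conditional independence turns $y$ into $u(z)$ in the recursion, and solving the recursion gives
$$\bar\phi_{I,k}-T_k(u)=\sum_{m<k}U_{k-1-m}(u)\,\bar d_m.\tag{10}$$
Use (9) to approximate $U_{k-1-m}(u)f_Y$ by the conditional mean of a polynomial $\psi$ in $A_2$. Since $|d_m|\le3\varepsilon^{-0.02}$, and $|U_{k-1-m}|\le N$ on $[-1,1]$, we get
$$|\mathbb E[W_I\bar d_mU_{k-1-m}(u)f_Y]|\le|\mathbb E[W_Id_m\psi]|+C\varepsilon^{0.98}\le3\varepsilon^{0.95}.$$
Together with (10), this gives
$$\big|\widehat{\mathbb E}[W_I\phi_{I,k}Y]-\mathbb E[W_IT_k(u)Y]\big|\le C\Lambda\varepsilon^{0.95}.\tag{11}$$

**The distribution functions.** Every grid point satisfies $|v-u(0)|\le3\alpha/2$. By (1) and Rouché's theorem, $u$ has a holomorphic inverse on the disc of radius $R/(4L)>4\alpha$ about $u(0)$. On this disc,
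$$F_Y(v)=F_Y(u(0))+\int_0^{u^{-1}(v)}f_Y(w)\Gamma'(w)\,dw$$
is holomorphic and bounded. Fubini's theorem and Lemma 2(1) give
$$\mathbb E[YG_v(u)]=\int\mathcal K(x)F_Y(v-x)\,dx=F_Y(v)+O(\varepsilon).$$

Split the left side over the cells. On $\mathcal G$, Lemma 2(2) replaces $G_v$ by $1$ on low cells and by $0$ on high cells, with error $O(\varepsilon)$. The complement of $\mathcal G$ contributes $O(\Lambda\varepsilon^2)$. On central cells, use Lemma 2(3) and (11). There are $O(1)$ cells, so
$$|\hat F_Y(v)-F_Y(v)|\le C\Lambda^3\varepsilon^{0.95}\le\varepsilon^{0.9}.$$
In particular, $|\hat z_v-u^{-1}(v)|\le C\varepsilon^{0.9}$.

**Program (4).** The Taylor polynomial of $f_a$ of degree $\lceil\Lambda\rceil$ lies in $\mathcal C$ and is within $\varepsilon$ of $f_a$ on $[-R,R]$. So (4) is feasible. For any solution, put
$$H(z)=\int_{u^{-1}(v_0)}^z(\hat f_a-f_a)\,d\Gamma.$$
Then $|H|\le C\varepsilon^{0.85}$ at the points $u^{-1}(v)$. These points have spacing $O(\varepsilon)$, and their range contains $[-r_1,r_1]$. Hence the same bound holds on that whole interval.

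Both curves lie in $\mathcal C$, so $|H^{(4)}|\le C$. The Landau–Kolmogorov inequality on a fixed interval states, in supremum norms, that
$$\|H'\|\le C\big(\|H\|+\|H\|^{3/4}\|H^{(4)}\|^{1/4}\big).$$
Since $\Gamma'$ is bounded below on the interval, $|\hat f_a-f_a|\le C\varepsilon^{0.6375}\le\Delta$. □

### B.5 Proof of Lemma 5

Put $h=(f_{B_0}-\hat f_{B_0})/\hat f'_{B_0}$ on $[-r_1,r_1]$, and $h=0$ elsewhere.

**The initial estimate $t$.** Let
$$\zeta=2L\big(|\bar x_{B_3}-f_{B_3}(z)|+\Delta\big).$$
If $t$ is finite, (2) gives $\min(|z-t|,R/2)\le\zeta$. Consequently,
$$|f_a(z)-\hat f_a(t)|\le C\zeta\quad\text{for every }a\text{ in a }B\text{-group}.\tag{12}$$
If $\zeta\le r_1/4$, then $|z-t|\le\zeta$ when $t$ is finite, and $\pm z\ge r_1/4$ when $t=\pm\infty$.

Given $z$, the centered average of $B_3$ is sub-Gaussian with variance proxy $1/(4\nu K)=\tau^2/(4\nu r_1^2)$. Also $\Delta/\tau\to0$. For any constant $C_1$, a large enough integer $\nu$ therefore ensures
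$$\mathbb E[e^{C_1\zeta^2/\tau^2}\mid z]\le2,\qquad\mathbb P(\zeta>r_1/400\mid z)\le\varepsilon^4.\tag{13}$$
The constants in the exponents below do not depend on $\nu$, so $\nu$ can be chosen last.

Until the final paragraph we assume that $t$ is finite. We write $\mathbb E'$ for expectation given $z$ and the indicators of $B_3$.

**Coefficients.** Let $H$ be holomorphic on $|w-t|\le r_1$, and put $H_j=H-\sum_{k<j}c_k(H)N_k$. Let $r\le r_1$. Clearly $\|H_1\|_r\le8\|H\|_r$.

For $j=2,4,\dots,K$, apply Lemma 1 to $H_{j/2}$, using the $j$ normalized curves of the partition of size $j$. These satisfy its hypothesis by (1). The first $j/2$ coefficients vanish. By uniqueness, the others are $c_k(H)$ for $j/2\le k<j$, and the remainder is $H_j$. Induction gives $\|H_j\|_r\le8^{2j}\|H\|_r$. Using $j\le2k$, and Schwarz's lemma for the remainder, we obtain
$$|c_k(H)|\le(256/r)^k\|H\|_r,\qquad|H_K(w)|\le(64|w-t|/r)^K\|H\|_r.$$

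Define the weighted norm
$$\|H\|_*=\sup_{|w-t|\le r_1}|H(w)|\,e^{-|w-t|^2/\tau^2}.$$
For two variables, use the product weight. We use the same symbol for the dual norm. Applying two functionals one after the other shows that the norm of their tensor product is at most the product of their norms.

Taking $r=\tau\sqrt k$ for the coefficients and $r=r_1$ for the remainder gives
$$|c_k(H)|\le\Big(\frac C{\tau\sqrt k}\Big)^k\|H\|_*\quad(k\ge1),\qquad|H_K(w)|\le\Big(\frac{64e|w-t|}{r_1}\Big)^K\|H\|_*.\tag{14}$$
We will also use $\sum_{k\ge1}(x/\sqrt k)^k\le e^{2x^2}$ for $x\ge0$. This follows from $(4x^2/k)^k\le e^{4x^2}$.

**Second moment of $\mathcal B$.** The factors of $M_k$ are conditionally independent. By (12), each has conditional $L^2$ norm at most $C(\zeta+\tau\sqrt{k/\nu})$. For large $\nu$, (14) yields
$$\big(\mathbb E'\|\mathcal B\|_*^2\big)^{1/2}\le1+\sum_{k\ge1}\Big(\frac{C\zeta}{\tau\sqrt k}+\frac C{\sqrt\nu}\Big)^k\le Ce^{C\zeta^2/\tau^2}.\tag{15}$$

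**Bias of $\mathcal B$.** Suppose that $\zeta\le r_1/400$, so that $|z-t|\le\zeta$ and $|z|\le r_1$. Define the functional $\mathcal E[H]=\mathbb E'\mathcal B[H]-H(z)$. It annihilates constants.

Each factor of $N_k(z)$ has modulus at most $2\zeta$. It differs from the conditional mean of the corresponding factor of $M_k$ by at most $2L\Delta\le\zeta$. Hence
$$|\mathbb E'M_k-N_k(z)|\le2L\Delta\,k(3\zeta)^{k-1}.$$
Use (14) and $\zeta^{k-1}\le(\zeta+\tau)^k/\tau$. The remainder contributes at most $2^{-K}\le\Delta$, so
$$\|\mathcal E\|_*\le C\frac\Delta\tau\,e^{C\zeta^2/\tau^2}.\tag{16}$$

**The secant.** Let $G_\infty$ be $G(+\infty)$ if $t\ge0$ and $G(-\infty)$ otherwise. By (5), $G$ is bounded on $\mathbb R$, and
$$|G(x)-G(\pm\infty)|\le Ce^{-x^2/(8\tau^2)}\quad\text{for }\pm x\ge0.\tag{17}$$
Since $x^2\ge t^2/2-(x-t)^2$, condition (5) also gives
$$|G'(w)|\le C\tau^{-1}e^{-t^2/(16\tau^2)}e^{|w-t|^2/(4\tau^2)}.$$
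By (1), $D$ is holomorphic, and $|D|$ is at most $2L$ times the maximum of $|G'|$ on the segment $[w_1,w_2]$. Factors of $|w_1-t|/\tau$ are absorbed by the weight. Therefore
$$\|D\|_*\le\frac C\tau,\qquad\|S_b-G_\infty\|_*\le Ce^{-t^2/(16\tau^2)}\Big(1+\frac{|b-\hat f_{B_0}(t)|}\tau\Big).\tag{18}$$
The groups $B_0,B_1,B_2$ are conditionally independent. So (12), (15) and (18) give
$$\mathbb E'(\Psi[G]-G_\infty)^2\le Ce^{-t^2/(8\tau^2)}e^{C\zeta^2/\tau^2}.\tag{19}$$

For the mean, suppose again that $\zeta\le r_1/400$. Let $\mathrm{ev}_z$ denote evaluation at $z$, and put $e_0=f_{B_0}(z)-\hat f_{B_0}(z)$. Since $S_b$ is affine in $b$,
$$\mathbb E'\Psi[G]=\big((\mathrm{ev}_z+\mathcal E_1)\otimes(\mathrm{ev}_z+\mathcal E_2)\big)\big[S_{\hat f_{B_0}(z)}+e_0D\big].$$
The function $S_{\hat f_{B_0}(z)}(w_1,w_2)$ equals $G(z)$ whenever $w_1=z$ or $w_2=z$. Both terms in which a single $\mathcal E$ acts on it therefore vanish. Moreover, $e_0D(z,z)=G'(z)h(z)$.

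Every remaining term contains at least two of $\mathcal E_1,\mathcal E_2,e_0$. By (16), (18) and $\|\mathrm{ev}_z\|_*\le e^{\zeta^2/\tau^2}$,
$$|\mathbb E'\Psi[G]-G(z)-G'(z)h(z)|\le C(\Delta/\tau)^2e^{C\zeta^2/\tau^2}.\tag{20}$$

**Conclusion.** When $t$ is infinite, $\Psi[G]=G_\infty$, so (19) holds trivially. Claim 1 follows from (13) and (19).

For claim 2, there are three cases.

* If $\zeta\le r_1/400$ and $t$ is finite, integrate (20) using (13). Here $(\Delta/\tau)^2\le C\Lambda\varepsilon^{1.2}$.
* If $\zeta\le r_1/400$ and $t=\pm\infty$, then $\pm z\ge r_1/4$. By (5) and (17), the error is at most $Ce^{-K/128}\le C\varepsilon^2$.
* The event $\zeta>r_1/400$ contributes $O(\varepsilon^2)$, by claim 1, (13) and the Cauchy–Schwarz inequality.

For claim 3, consider the event where $|z|\ge\sqrt\tau$ and $\zeta\le\sqrt\tau/2$. Its probability tends to one. On this event, $t$ has the sign of $z$ and $|t|\ge\sqrt\tau/2$. By (13), (17) and (19), its contribution to $\mathbb E(\Psi[G]-G(z))^2$ tends to zero. So does the contribution of its complement, by (13), (19) and the Cauchy–Schwarz inequality. □

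### B.6 Proof of Lemma 6

We have
$$|X_l'(t_l+x+\mathrm iy)|\le C\tau^{-1}e^{(y^2-x^2)/(8\tau^2)},\qquad|X^\rho(x+\mathrm iy)|\le Ce^{y^2/(8\tau^2)}.$$
So $X_l$ and $V_l^\rho$ are step-like at level $t_l$, uniformly in $\rho\in[-1,1]$. The second-moment bounds follow from Lemma 5(1) and the conditional independence of the blocks.

Let $h_{il}$ be the displacement given by Lemma 5, and put
$$b_i(\rho)=\sum_l\mathbb E\big[h_{il}(z_i)X_l'(z_i)X^\rho(z_i)\big].$$
Then $|b_i(\rho)|\le C\Delta$. Since $\mathbb E[X(z_j)\mid z_i]=X^\rho(z_i)$, Lemma 5(2) gives
$$\mathbb E[\hat X_i\hat X_j]=\vartheta(\rho)+b_i(\rho)+b_j(\rho)+O(\varepsilon^{1.1}+\Delta^2/\tau^2),$$
$$\sum_l\mathbb E\big(\Psi_{il}[V_l^{\tilde\rho}]-V_l^{\tilde\rho}(\xi)\big)=b_i(\tilde\rho)+O(\varepsilon^{1.1}).$$
It remains to compare $b_i(\rho)$ with $b_i(\tilde\rho)$. Explicitly,
$$X^\rho(w)=\sum_l\beta_l\Big(2\Phi\Big(\frac{\rho w-t_l}{\sqrt{1+4\tau^2-\rho^2}}\Big)-1\Big),$$
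so $|\partial_\rho X^\rho(w)|\le C(1+|w|)/\tau^3$ for real $w$. Hence $|b_i(\tilde\rho)-b_i(\rho)|\le C\Delta^2/\tau^3\le C\varepsilon^{1.1}$. Subtracting the expansions proves the lemma. □

### B.7 Proof of Theorem 2

We show that accuracy parameter $\varepsilon$ gives error at most $C\varepsilon$. The theorem then follows by rescaling $\varepsilon$. The groups use $O(\Lambda)$ indicators in total, so the assumption on $s$ provides enough of them.

With the single level $0$, we have $X(w)=\mathbb E\operatorname{sign}(w+2\tau\xi)$. Sheppard's formula gives
$$\vartheta(\rho)=\frac2\pi\arcsin\frac\rho{1+4\tau^2},$$
so $\vartheta^{-1}$ is Lipschitz with an absolute constant.

For $m$ independent copies of a variable with variance $\sigma^2$, the median of $\lceil8\log(1/\delta')\rceil$ block means has error $O(\sigma\sqrt{\log(1/\delta')/m})$ with probability at least $1-\delta'$ (Lugosi and Mendelson, 2019). Take $\delta'=\delta/(4p^2)$.

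Work on the events of Lemmas 3 and 4. On fold 3, Lemma 6 gives $|\tilde\rho-\rho|\le C\Delta$ for all pairs, except with probability $\delta/4$. Conditionally on this, Lemma 6 applied on fold 4 gives $|\hat\Sigma_{ij}-\rho|\le C\varepsilon$ for all pairs, except with probability $\delta/4$. Here $\rho=F_{ii}\Sigma_{ij}F_{jj}$. □

### B.8 Proof of Theorem 3

We may take $\mathbf F=\mathbf I$. Write $\rho=\Sigma_{ij}$. Put $\varepsilon=n^{-0.48}$ and $\delta=1/n$, and give each of the first three folds $\lceil n/\log n\rceil$ samples.

For a fixed integer $m$, use the levels $t_l=(l-\frac12)/m$ for $-m^2<l\le m^2$, the weights $\beta_l=1/(2m)$, and $L=\max_lL(t_l)$. The estimator needs $C_m\log n$ indicators, which are available for large $n$. Below, limits are taken as $n\to\infty$ and then $m\to\infty$, and they are uniform over the models.

**The limiting functions.** The sum $\sum_l\beta_l\operatorname{sign}(w-t_l)$ rounds $w$ to a multiple of $1/m$ and clips it to $[-m,m]$. The function $X$ is its Gaussian smoothing at scale $2\tau$. Thus $X$ is odd and increasing, $|X(w)|\le|w|+2$, and $X(w)\to w$ locally uniformly on $\mathbb R$.

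It follows that $X^\lambda(w)-\lambda X(w)\to0$ locally uniformly in $w$, and uniformly in $\lambda\in[-1,1]$. Since $X'>0$,
$$\Big|\sum_lV_l^\lambda(w)-\frac\lambda2X(w)^2\Big|\le|X(w)|\sup_{|x|\le|w|}|X^\lambda(x)-\lambda X(x)|.$$
The right side is at most $C(1+w^2)$, with an absolute constant. By dominated convergence under the normal law, $X(w)\to w$ in $L^4$ and $\sum_lV_l^\lambda(w)\to\lambda w^2/2$ in $L^2$.

If $a_k$ are the normalized Hermite coefficients of $X$, then $\vartheta(\lambda)=\sum_ka_k^2\lambda^k$. Therefore $\vartheta'\to1$ uniformly on $|\lambda|\le(1+\bar\rho)/2$.

**The expansion.** As in B.7, for each large fixed $m$, we have $|\tilde\rho-\rho|\le C_m\Delta$ with probability tending to one. Condition on the first three folds, on the event that this bound and the conclusions of Lemmas 3 and 4 hold. By Lemma 6,
$$\mathbb E\,\Xi_{ij}=\vartheta(\rho)+O(n^{-0.528}).$$
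By Lemma 5(3), each surrogate in (7) approaches its target in $L^2$. The product $\hat X_i\hat X_j$ does too, by Lemma 5(1) and conditional independence. Together with the limits above, this gives
$$\operatorname{Var}(\Xi_{ij}-\psi)\to0,\qquad\psi=z_iz_j-\frac\rho2(z_i^2+z_j^2),\qquad\mathbb E\psi=0.$$

By Chebyshev's inequality, the mean of $\Xi_{ij}$ on fold 4 is $\vartheta(\rho)+\widehat{\mathbb E}\psi+o_P(n^{-1/2})$. The mean value theorem then gives
$$\hat\Sigma_{ij}=\rho+\widehat{\mathbb E}\psi+o_P(n^{-1/2}).$$
Fold 4 contains a fraction $1-o(1)$ of the data, so $\widehat{\mathbb E}\psi$ may be taken over the full sample. By the delta method, $r_{ij}$ has the same expansion, and $\operatorname{Var}\psi=(1-\rho^2)^2$.

Finally, the iterated limit is uniform over the models. A deterministic sequence $m_n\to\infty$, growing slowly enough that also $C_{m_n}\log n\le s$, therefore turns it into a single limit in $n$. □
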